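\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\title{Long-Term Causal Inference with More Surrogates than Experiments:\\
Sharp Limits for Estimation, Confidence Intervals, and Falsification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent\textbf{Summary}\quad
Past experiments can serve as instruments for confounded surrogates. The exclusion restriction is credible only when the surrogates are rich, but weak experiments then carry too little information to learn their coefficients. We determine what can still be learned. Suppose that there are $K$ experiments with noise-to-signal ratio $\sigma^2\ge1$, and that $d$ surrogates respond to treatment through $r$ latent mediators. Let $\kappa=K/\sigma^4$ and $\rho=1+d/\kappa$. We prove three finite-sample results, each with matching upper and lower bounds, and none assuming sparsity.
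First, the minimax squared error for the long-term effect of a new experiment with short-term precision $m$ is of order $1\wedge\eps_r^2$, where $\eps_r^2=\rho^{r-1}/\kappa+\rho^r/m$. For a precise new experiment, consistency is therefore possible exactly when $\kappa\gg d^{1-1/r}$, although every surrogate index of bounded norm fails once $\kappa\ll d$.
Second, in the same precise case, the shortest confidence interval that is valid for \emph{any} number of mediators has squared length of order $(1\wedge\eps_r)(1\wedge\eps_{r+1})$ when there are $r$ of them.
Third, the smallest detectable variance of effect leakage is of order $1\wedge\rho^r/\sqrt\kappa$, so checking the surrogates takes $\kappa\gg d^{1-1/(2r+1)}$, polynomially more than using them.
All three limits are attained by products of cross-fold moments, computed from two fold-level averages per experiment.
\end{abstract}

\section{Long-Term Causal Inference Using Rich Surrogates}

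Decisions about an intervention usually have to be made before its long-term effect can be measured. A common response is to predict that effect from short-term surrogates \citep{prentice,athey}. The prediction can have the wrong sign if surrogates and outcome are confounded, or if part of the effect bypasses the surrogates.

\citet{source} address both problems with a library of past experiments. Cell assignment $A$ instruments for the observed mediators $S_1$, as in \citet{peys}, and further measurements $S_2$ act as proxies for unobserved mediators $U_2$. A bridge function $h$ with $E[Y-h(S)\mid A]=0$ then converts short-term effects into long-term ones. Each experiment is weak, so they learn $h$ by minimizing a cross-fold risk that generalizes JIVE \citep{jive}. They single out high-dimensional surrogates as the case needed in practice, because only a rich $S$ can plausibly account for the whole effect.

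\subsection{Rich Surrogates and the Limits of Learning a Bridge}

The consistency theorem of \citet{source} requires the entropy of the bridge class to be small relative to the sample size, and their confidence interval is for a single surrogate. \citet{npjive} and \citet{vdl} develop debiased nonparametric inference, which rests on consistent estimates of the bridge and of a dual nuisance. Work on high-dimensional problems adds structure that makes the coefficients or the mediators recoverable. \citet{schur} use sparsity. \citet{lal} and \citet{yadav} model the surrogates as noisy measurements of a few latent variables, and remove bias by letting the total strength of the measurements grow. Principal component regression likewise needs factors that stand out from the noise \citep{ass}.

With weak experiments they need not stand out. Let $\sigma^2$ be the ratio of the sampling variance in a cell to the squared size of a typical effect. The effective number of experiments is $\kappa=K/\sigma^4$. For one surrogate, $\sqrt\kappa$ is the concentration parameter divided by $\sqrt K$, which \citet{source} require to diverge. For $K=1000$ and $\sigma^2=5$ it gives $\kappa=40$, so a few hundred metrics already put us in the regime $d\gg\kappa$. There the principal components of the estimated effects are asymptotically orthogonal to the true ones \citep{paul}.

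\subsection{What Can Be Learned Without the Bridge}

We show that long-term inference remains possible far into this regime, and we find where it stops. With $r$ latent mediators and a precisely measured new experiment, the thresholds are as follows.
\begin{center}
\begin{tabular}{llcc}
\hline
Task & Possible if and only if & $r=2$ & $r=3$\\
\hline
Consistent estimation (theorem \ref{thm:est}) & $\kappa\gg d^{1-1/r}$ & $d^{1/2}$ & $d^{2/3}$\\
Shrinking intervals valid for every rank (theorem \ref{thm:ci}) & $\kappa\gg d^{1-1/r}$ & $d^{1/2}$ & $d^{2/3}$\\
Detecting every fixed amount of leakage (theorem \ref{thm:test}) & $\kappa\gg d^{1-1/(2r+1)}$ & $d^{4/5}$ & $d^{6/7}$\\
\hline
\end{tabular}
\end{center}
The theorems give rates as well as thresholds. The first two rows have different rates: for confidence intervals, not knowing $r$ costs as much as half an additional mediator.

Our statistics adapt an idea of \citet{kv}. They estimate moments $\beta^\top\Sigma^j\beta$ in ordinary regression from $o(d)$ samples, and combine them by polynomial approximation to estimate the unexplained variance. Higher-order influence functions \citep{robins} are related, and \citet{lu} studies linear functionals of dense regressions with unknown design covariance. That finitely many exact moments determine a low-rank system is classical \citep{ho}. Our main new tools are two stability inequalities (lemmas \ref{lem:det} and \ref{lem:potapov}) that hold uniformly, including at degenerate systems, and a chain of mediators that shows they are sharp. We analyze the chain by information percolation \citep{pw,ab}.

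\section{Many Weak Experiments with Few Latent Mediators}

Let $S\in\mathbb R^d$ be a vector of short-term metrics, or of arbitrary features of them. Each historical cell $a\in[K]$ is split into folds $v\in\{0,1\}$, and we observe the fold averages $(\bar S_{a,v},\bar Y_{a,v})$. These may also be differences from a control arm belonging to the cell. One unit per fold is enough. In the novel cell we observe only $\bar S_{*,0}$ and $\bar S_{*,1}$.

\begin{assumption}[Sampling]\label{asm:sampling}
The historical cells are i.i.d. Given the unit-level law in cell $a$, its two folds are independent, with mean $(\pi_a,\tau_a)$, $\Cov(\bar S_{a,v})\preceq\sigma^2I$ and $\Var(\bar Y_{a,v})\le\sigma^2$. Also $E\tau_a^4\le3\sigma^4$, and $E(x^\top\pi_a)^4\le3\sigma^4$ for unit vectors $x$. The novel folds are independent of each other and of the historical data, with nonrandom mean $\pi_*$ and covariance at most $I/m$.
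\end{assumption}
The errors in $\bar S_{a,v}$ and $\bar Y_{a,v}$ may be arbitrarily dependent, which allows for confounding. Their law is unknown and may vary across cells. Define
\[
C=E[\pi_a\pi_a^\top],\qquad \beta=C^+E[\pi_a\tau_a],\qquad \gamma^2=E(\tau_a-\beta^\top\pi_a)^2,\qquad \psi=\beta^\top\pi_*,
\]
where $C^+$ is the pseudoinverse. We call $\gamma^2$ the \emph{leakage}. Fix $\ell\in(0,1)$.

\begin{assumption}[Scale and relevance]\label{asm:scale}
The nonzero eigenvalues of $C$ lie in $[\ell,1]$, the vector $\pi_*$ lies in the range of $C$, and $\|\pi_*\|,\|\beta\|,\gamma\le1$.
\end{assumption}
The range condition plays the role of completeness. It says that the novel treatment acts through mechanisms that past treatments have moved.

\begin{assumption}[Bridge existence]\label{asm:bridge}
It holds that $\gamma=0$.
\end{assumption}
Under this assumption $h(S)=\beta^\top S$ is a bridge function, and every linear bridge gives the same value $\psi$ in the novel cell. This is the long-term effect identified by \citet{source}, and it is our target.

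Let $\cL_r$ be the set of laws satisfying assumptions \ref{asm:sampling}--\ref{asm:scale} with $\operatorname{rank}C\le r$. Let $\cM_r\subset\cL_r$ be those that also satisfy assumption \ref{asm:bridge}, and let $\cM_\infty=\bigcup_r\cM_r$.

Low rank comes from the causal diagram of \citet{source}, in which $A$ reaches $S$ only through $(S_1,U_2)$. In a linear model this gives $r\le\dim S_1+\dim U_2$, however many proxies there are. If $(S_1,U_2)$ takes $r$ values, the law of $S$ in each cell is a mixture of the same $r$ laws, so the rank is at most $r$ for every choice of features.

Throughout, $\sigma\ge1$ and $\kappa=K/\sigma^4\ge1$. We write
\begin{equation}\label{eq:notation}
D=d+\kappa,\qquad \rho=\frac D\kappa,\qquad \omega=1+\frac Dm,\qquad s_j^2=\frac{\rho^j}{D},\qquad \eps_j^2=\omega s_j^2=\frac{\rho^{j-1}}\kappa+\frac{\rho^j}m .
\end{equation}
We fix a level $\alpha\in(0,1/2)$ and an integer $J\le K$, and consider ranks $r\ge1$ with $2r+1\le J$. Our procedures take $\sigma$, $m$ and $\ell$ as given. Constants in $\lesssim$ and $\asymp$ depend only on $(J,\ell,\alpha)$, and never on $(K,d,\sigma,m)$. They grow quickly with $J$, and we have not tried to optimize them.

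\section{Higher-Order Cross-Fold Moments for Estimating the Long-Term Effect}

\subsection{The moments}

Consider the three sequences
\[
P_j=\pi_*^\top C^j\pi_*,\qquad F_j=\pi_*^\top C^j\beta,\qquad G_j=\beta^\top C^j\beta+\gamma^2\mathbf 1\{j=1\}.
\]
The target is $F_0$. Every term of order at most $J$, other than $F_0$ and $G_0$, has a simple unbiased estimator. Form $J$ disjoint groups of $\lfloor K/J\rfloor$ cells. Let $\widehat C_k$ and $\widehat c_k$ be the averages over group $k$ of $\bar S_{a,0}\bar S_{a,1}^\top$ and $\bar S_{a,0}\bar Y_{a,1}$. Two-fold JIVE would compute $\widehat C_k^{-1}\widehat c_k$. We multiply these matrices instead of inverting them:
\[
\widehat P_j=\bar S_{*,0}^\top\widehat C_1\cdots\widehat C_j\bar S_{*,1},\qquad
\widehat F_j=\bar S_{*,0}^\top\widehat C_1\cdots\widehat C_{j-1}\widehat c_j,\qquad
\widehat G_j=\widehat c_1^\top\widehat C_2\cdots\widehat C_{j-1}\widehat c_j,
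\]
for $j\ge0$, $j\ge1$ and $j\ge2$ respectively. Let $\widehat G_1$ be the average of $\bar Y_{a,0}\bar Y_{a,1}$ over group 1. Each statistic takes $O(Kd)$ operations.

Collect the $3J+1$ estimable moments of order at most $J$ in a vector $T$, and their estimates in $\widehat T$. For two such vectors, with $\Delta$ denoting differences, let
\[
\dist(T,T')=\max\Big\{\max_{0\le j\le J}\frac{|\Delta P_j|}{\omega s_j},\ \max_{1\le j\le J}\frac{|\Delta F_j|}{\sqrt\omega\, s_j},\ \max_{1\le j\le J}\frac{|\Delta G_j|}{s_j}\Big\}.
\]

\begin{lemma}[Accuracy of the moments]\label{lem:var}
Under assumptions \ref{asm:sampling}--\ref{asm:scale}, whatever the rank, $W=\dist(\widehat T,T)$ satisfies $EW^2\le V:=(3J+1)(17J)^J$.
\end{lemma}

The moments depend on the eigenvectors of $C$ only through the coordinates of $\pi_*$ and $\beta$ along them. So we can fit a small model in which the eigenvectors do not appear.

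\begin{definition}
A \emph{description} $\theta$ is a finite list of \emph{atoms} $(x_i,p_i,y_i)\in[\ell,1]\times\mathbb R^2$ with $\sum p_i^2\le1$ and $\sum y_i^2\le1$. Its moment vector $T(\theta)$ and its effect $\psi(\theta)$ are given by
\[
P_j(\theta)=\sum_i x_i^jp_i^2,\qquad F_j(\theta)=\sum_i x_i^jp_iy_i,\qquad G_j(\theta)=\sum_i x_i^jy_i^2,\qquad \psi(\theta)=F_0(\theta).
\]
We write $\Theta_r$ for the descriptions with $r$ atoms, and $\Theta_\infty$ for all descriptions.
\end{definition}
A law in $\cM_r$ has a description $\theta_0\in\Theta_r$ with $T(\theta_0)=T$ and $\psi(\theta_0)=\psi$. Its atoms are the nonzero eigenvalues of $C$ with the corresponding coordinates of $\pi_*$ and $\beta$, padded by atoms $(1,0,0)$.

\subsection{The minimax rate}

Let $\widehat\theta$ minimize $\dist(\widehat T,T(\theta))$ over the compact set $\Theta_r\subset\mathbb R^{3r}$, and let $\widehat\psi=\psi(\widehat\theta)$.

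\begin{theorem}[Estimation]\label{thm:est}
For all $K,d,\sigma,m$ as above,
\[
\inf_{\widetilde\psi}\sup_{\cM_r}E(\widetilde\psi-\psi)^2\ \asymp\ \sup_{\cM_r}E(\widehat\psi-\psi)^2\ \asymp\ 1\wedge\Big\{\frac1\kappa\Big(1+\frac d\kappa\Big)^{r-1}+\frac1m\Big(1+\frac d\kappa\Big)^{r}\Big\}.
\]
\end{theorem}
That is, each additional mediator multiplies the error by $1+d/\kappa$. When $d=O(\kappa)$, with any constant, the rate is the same as with a single surrogate. When $d\gg\kappa$, consistency requires both $\kappa\gg d^{1-1/r}$ and $m\gg(d/\kappa)^r$, and these two conditions suffice. The second involves only short-term data from the new experiment. It reflects the following obstruction.

\begin{corollary}[Bounded surrogate indices fail]\label{cor:index}
There is $c=c(r,\ell)>0$ with the following property. If $\widetilde\beta$ is any function of the historical data with $\sup_{\cM_r}E(\widetilde\beta^\top\pi_*-\psi)^2\le c$, then $\sup_{\cM_r}E\|\widetilde\beta\|^2\ge c\rho^r$.
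\end{corollary}
So when $d/\kappa\to\infty$, minimizing the cross-fold risk over a fixed ball is not uniformly consistent, whatever penalty is added, even though the ball contains the true $\beta$.

The upper bound also covers nonparametric bridges. Suppose the raw short-term outcome takes $d$ values, each with probability of order $1/d$. Let $Y$ be bounded and let the bridge $h$ be an arbitrary bounded function. Take $S$ to be $\sqrt d$ times the one-hot encoding, so that the coefficient vector $h/\sqrt d$ has bounded norm. With two units per cell and $r$ latent states satisfying assumption \ref{asm:scale} after a constant rescaling, $\kappa$ is of the order of the sample size $N$. The entropy condition of \citet{source} requires $d=o(N)$. Theorem \ref{thm:est} gives consistency for $d^{r-1}=o(N^r)$, provided $m\ge D$.

\section{Confidence Intervals When the Number of Mediators Is Unknown}

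When $d\gg\kappa$ the rank cannot be read off the spectrum, so coverage should not depend on it. Let $t_\alpha=\sqrt{V/\alpha}$, and say that $\theta$ \emph{fits} if $\dist(\widehat T,T(\theta))\le t_\alpha$. Let $\widehat I$ be the smallest closed interval, possibly empty, that contains
\[
\{\psi(\theta):\theta\in\Theta_\infty\text{ fits}\}.
\]
This construction does not use $r$. A description is a positive semidefinite $2\times2$ matrix-valued measure on $[\ell,1]$, and both $T$ and $\psi$ are linear in that measure. The endpoints of $\widehat I$ therefore solve convex programs whose size does not depend on $K$ or $d$.

\begin{theorem}[Honest adaptive inference]\label{thm:ci}
(a) Under every law in $\cM_\infty$, $\Pr[\psi\in\widehat I]\ge1-\alpha$.

(b) For every $r$ with $2r+1\le J$, $\sup_{\cM_r}E|\widehat I|\lesssim\sqrt{\eps_r\eps_{r+1}}$.

(c) Suppose $m\ge D$. Then for every such $r$,
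\[
\inf_I\sup_{\cM_r}E|I|\ \asymp\ \sup_{\cM_r}E|\widehat I|\ \asymp\ \sqrt{(1\wedge\eps_r)(1\wedge\eps_{r+1})},
\]
where the infimum is over all intervals with coverage at least $1-\alpha$ on $\cM_{r+1}$.
\end{theorem}
Since $\sqrt{\eps_r\eps_{r+1}}=\eps_{r+1/2}$, not knowing the rank costs half a mediator. Guarding against one unseen mediator already incurs this cost, and guarding against arbitrarily many incurs no more. When $d=O(\kappa)$ the cost is a constant factor. In the setting of (c), the interval shrinks whenever an analyst who knew $r$ could estimate $\psi$ consistently.

The cost is specific to intervals. Choose a fitting description with the fewest atoms. With probability at least $1-\alpha$ the true description fits, so the chosen one has at most $r$ atoms, and by lemma \ref{lem:det} its effect is within $O(\eps_r)$ of $\psi$.

\section{Falsifying the Bridge}

The results so far assume that the surrogates account for the whole long-term effect. We now test the hypothesis $\cM_r$ against leakage. When $d\ge K$ the estimated long-term effects can typically be fitted exactly, so the usual overidentification test has no degrees of freedom. Our test rejects if no $\theta\in\Theta_r$ satisfies
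\[
|\widehat G_j-G_j(\theta)|\le t_\alpha s_j\qquad\text{for all }1\le j\le2r+1 .
\]

\begin{theorem}[Falsification]\label{thm:test}
There are constants $c_1,c_2>0$, depending only on $(J,\ell,\alpha)$, such that the following hold.

(a) The test has level $\alpha$ on $\cM_r$. It has power at least $1-\alpha$ against every law, of any rank, that satisfies assumptions \ref{asm:sampling}--\ref{asm:scale} and has $\gamma^2>c_1\rho^r/\sqrt\kappa$.

(b) No test with level $\alpha$ on $\cM_r$ has power at least $1-\alpha$ against every law in $\cL_r$ with $\gamma^2\ge c_2(1\wedge\rho^r/\sqrt\kappa)$.
\end{theorem}
Thus there is a range
\[
d^{1-1/r}\ll\kappa\ll d^{1-1/(2r+1)}
\]
in which valid surrogates yield shrinking confidence intervals, while a fixed amount of leakage can escape every test.

\appendix

\section{Proof of the moment bound (lemma \ref{lem:var})}

\begin{proof}
Independence of the folds gives $E\widehat C_k=C$, $E\widehat c_k=E[\pi_a\tau_a]=C\beta$ and $E\widehat G_1=E\tau_a^2=G_1$. The factors in each product are independent, so $E\widehat T=T$. For unit vectors $x,y$,
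\[
E\big[(x^\top\bar S_{a,0})^2(y^\top\bar S_{a,1})^2\big]\le E\big[((x^\top\pi_a)^2+\sigma^2)((y^\top\pi_a)^2+\sigma^2)\big]\le(\sqrt3+1)^2\sigma^4\le8\sigma^4 .
\]
The same holds with $\bar Y$ in place of either or both projections. Each group has at least $K/(2J)$ cells. Hence $x^\top\widehat C_ky$, $x^\top\widehat c_k$ and $\widehat G_1$ have variance at most $\lambda=16J/\kappa$.

Say that a random vector $X\in\mathbb R^d$ has \emph{level} $s$ if $\|EX\|\le1$ and $\Cov X\preceq sI$. In that case $E\|X\|^2\le1+Ds$. The vector $\widehat c_k$ has level $\lambda$, and $\bar S_{*,v}$ has level $1/m$. If $X$ has level $s$ and is independent of $\widehat C_k$, conditioning on $X$ gives
\[
\Var(x^\top\widehat C_kX)\le\Var(x^\top CX)+\lambda E\|X\|^2\le s+\lambda(1+Ds).
\]
So $\widehat C_kX$ has a level $s'$ with $1+Ds'=(1+D\lambda)(1+Ds)$. In the same way, independent vectors with levels $s$ and $t$ have an inner product with variance at most $s+t(1+Ds)\le(1+Ds)(1+Dt)/D$. Since $1+D\lambda\le17J\rho$, we obtain
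\[
\Var\widehat P_j\le(17J)^j\omega^2s_j^2,\qquad \Var\widehat F_j\le(17J)^j\omega s_j^2,\qquad \Var\widehat G_j\le(17J)^js_j^2 .
\]
Bounding the maximum of $3J+1$ squares by their sum proves the lemma.
\end{proof}

\section{Proofs of the upper bounds (theorems \ref{thm:est}--\ref{thm:test})}

The proofs use two deterministic lemmas. The first compares two descriptions of low rank. It uses moments of order up to $2r$, which may be far too noisy to estimate. But they enter only in products whose orders add up to at most $2r$.

\begin{lemma}[Stability between low ranks]\label{lem:det}
If $\theta,\theta'\in\Theta_r$, then
\[
(\psi(\theta')-\psi(\theta))^2\le4r(1+1/\ell)^{2r}\,\eps_r^2\,\dist(T(\theta),T(\theta'))^2 .
\]
\end{lemma}

\begin{proof}
List the $2r$ atoms together, with sign $e_i=1$ for those of $\theta'$ and $e_i=-1$ for those of $\theta$. Define rational functions, with their expansions at $t=0$, by
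\begin{gather*}
P(t)=\sum_i\frac{e_ip_i^2}{1-x_it}=\sum_{j\ge0}\Delta P_jt^j,\qquad
F(t)=\sum_i\frac{e_ip_iy_i\,x_it}{1-x_it}=\sum_{j\ge1}\Delta F_jt^j,\\
G(t)=\sum_i\frac{e_iy_i^2\,x_it}{1-x_it}=\sum_{j\ge1}\Delta G_jt^j .
\end{gather*}
Expand $PG-F^2$ as a double sum over atoms. Its $i$th diagonal term is
\[
p_i^2y_i^2\,\frac{x_it-x_i^2t^2}{(1-x_it)^2}=p_i^2y_i^2\,\frac{x_it}{1-x_it}.
\]
Hence, with $Q(t)=\prod_{i=1}^{2r}(1-x_it)$, the function $Q\cdot(PG-F^2)$ is a polynomial. As $t\to\infty$, we have $P\to0$ and $F\to-\Delta\psi$, while $G$ stays bounded. So the coefficient of $t^{2r}$ in this polynomial is $-(\Delta\psi)^2\prod_ix_i$. Computing the same coefficient from the expansions at zero gives
\[
(\Delta\psi)^2\prod_{i=1}^{2r}x_i=\sum_{n=1}^{2r}Q_{2r-n}\Big(\sum_{j=1}^{n-1}\Delta F_j\,\Delta F_{n-j}-\sum_{j=0}^{n-1}\Delta P_j\,\Delta G_{n-j}\Big),
\]
where $Q_k$ are the coefficients of $Q$. Each bracket contains fewer than $4r$ products. Each product is at most $\dist^2\cdot\,\omega\rho^{n/2}/D\le\dist^2\cdot\,\eps_r^2$ in absolute value. Finally, $\sum_k|Q_k|/\prod_ix_i=\prod_i(1+1/x_i)\le(1+1/\ell)^{2r}$.
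\end{proof}

The second lemma allows one of the descriptions to have any rank. Its proof annihilates the atoms of the other one with elementary matrix factors of the kind introduced by \citet{potapov}.

\begin{lemma}[Stability against arbitrary rank]\label{lem:potapov}
Let $\theta\in\Theta_r$, $\theta'\in\Theta_\infty$, $\zeta\ge0$ and $\Omega\ge1$. Suppose that $|\Delta P_0|/\omega\le\zeta$, and that $|\Delta P_j|/\omega$, $|\Delta F_j|/\sqrt\omega$ and $|\Delta G_j|$ are at most $\zeta\Omega^j$ for $1\le j\le2r+1$. Then
\[
|\psi(\theta')-\psi(\theta)|\le4^{r+1}\sqrt\omega\,\zeta\,(\Omega/\ell)^{r+1/2}.
\]
\end{lemma}

\begin{proof}
Put $v_i=(p_i/\sqrt\omega,\,y_i)^\top$ for the atoms of $\theta$, and define $v_i'$ likewise for $\theta'$. Let
\[
\Gamma_j=\sum_i(x_i')^jv_i'v_i'^\top-\sum_ix_i^jv_iv_i^\top .
\]
Then $\|\Gamma_j\|\le2\zeta\Omega^j$ for $1\le j\le2r+1$. Also $|(\Gamma_0)_{11}|\le\zeta$ and $(\Gamma_0)_{12}=\Delta\psi/\sqrt\omega$. The entry $(\Gamma_0)_{22}$ is not controlled, and we must avoid it.

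Define $2\times2$ matrix polynomials by $H_0=I$ and
\[
H_i(x)=\Big(I-E_i+\frac{x-x_i}\Omega E_i\Big)H_{i-1}(x),\qquad i=1,\dots,r,
\]
where $E_i$ is a rank-one orthogonal projection whose range contains $H_{i-1}(x_i)v_i$. Let $H=OH_r$, with the orthogonal matrix $O$ chosen so that $H_{12}(0)=0$. Then $H$ has degree at most $r$, and $H(x_i)v_i=0$ for every atom of $\theta$. Taking determinants,
\begin{equation}\label{eq:detH}
|H_{11}(0)H_{22}(0)|=\prod_i(x_i/\Omega)\ge(\ell/\Omega)^r .
\end{equation}
For a matrix polynomial $\sum_kA_kx^k$, the norm $\sum_k\|A_k\|\Omega^k$ is submultiplicative, and it is at most 2 for each factor above. So the rows $h_u(x)=\sum_kh_{u,k}x^k$ of $H$, for $u=1,2$, satisfy $\sum_k\|h_{u,k}\|\Omega^k\le2^r$.

Let $z_{u,i}=h_u(x_i')v_i'$. Because $H$ annihilates the atoms of $\theta$,
\[
\sum_i(x_i')^nz_{u,i}z_{u',i}=\sum_{k,k'=0}^rh_{u,k}\,\Gamma_{k+k'+n}\,h_{u',k'}^\top .
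\]
We use this with $(u,u',n)=(1,1,0)$, $(2,2,1)$ and $(1,2,0)$. Since $h_{1,0}=(H_{11}(0),0)$, the entry $(\Gamma_0)_{22}$ never appears. With $\zeta'=2\cdot4^r\zeta$ we get
\[
\sum_iz_{1,i}^2\le\zeta',\qquad \ell\sum_iz_{2,i}^2\le\zeta'\Omega,\qquad
\Big|\sum_iz_{1,i}z_{2,i}-H_{11}(0)H_{22}(0)\frac{\Delta\psi}{\sqrt\omega}\Big|\le\zeta' .
\]
By Cauchy--Schwarz, $|H_{11}(0)H_{22}(0)\Delta\psi|/\sqrt\omega\le2\zeta'\sqrt{\Omega/\ell}$. Now apply \eqref{eq:detH}.
\end{proof}

\begin{proof}[Proof of the upper bound in theorem \ref{thm:est}]
By the definition of $\widehat\theta$, we have $\dist(T(\widehat\theta),T(\theta_0))\le2W$. Lemmas \ref{lem:var} and \ref{lem:det} give $E(\widehat\psi-\psi)^2\lesssim\eps_r^2$. Also $|\widehat\psi-\psi|\le2$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:ci}(a), (b) and the upper bound in (c)]
By lemma \ref{lem:var} and Markov's inequality, $W\le t_\alpha$ with probability at least $1-\alpha$. On this event the true description fits, which proves (a).

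Now take a law in $\cM_r$, and let $W'=W+t_\alpha\ge2$. Every fitting $\theta'$ satisfies $\dist(T(\theta'),T(\theta_0))\le W'$. Lemma \ref{lem:potapov} with $\Omega=\sqrt\rho$ and $\zeta=W'/\sqrt D$ gives $|\psi(\theta')-\psi|\lesssim W'\sqrt{\eps_r\eps_{r+1}}$. Since $EW'\lesssim1$, this proves (b).

For (c) we have $\omega\le2$. The case $\eps_{r+1}\le1$ is covered by (b), and the case $\eps_r\ge1$ by $|\widehat I|\le2$. In the remaining case take $\Omega=1/\eps_r\in[1,\sqrt\rho]$ and $\zeta=W'\eps_r^{r+1}$. For $j\le r$, the rescaled differences in lemma \ref{lem:potapov} are at most
\[
W's_j\le W'\eps_r\rho^{(j-r)/2}\le W'\eps_r\Omega^{j-r}=\zeta\Omega^j .
\]
For $j>r$ they are at most $2\le\zeta\Omega^j$, because all moments of a description lie in $[-1,1]$. The lemma gives $|\psi(\theta')-\psi|\lesssim W'\sqrt{\eps_r}$, as required.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:test}(a)]
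The event $W\le t_\alpha$ has probability at least $1-\alpha$ with or without leakage. Under $\cM_r$ the test accepts on this event. Under any law, suppose that the event holds and that the test accepts because of $\theta\in\Theta_r$. Using the atoms of $\theta$, let $\phi(x)=\prod_i(1-x/x_i)^2=\sum_{k=0}^{2r}\phi_kx^k$. Then
\[
\sum_k\phi_kG_{k+1}(\theta)=0,\qquad \sum_k\phi_kG_{k+1}=\gamma^2+\beta^\top C\phi(C)\beta\ge\gamma^2 .
\]
Subtracting gives $\gamma^2\le2t_\alpha(1+1/\ell)^{2r}s_{2r+1}$, and $s_{2r+1}=\rho^r/\sqrt\kappa$.
\end{proof}

\section{Proofs of the lower bounds (theorems \ref{thm:est}--\ref{thm:test} and corollary \ref{cor:index})}

We use the following case of Theorem 2 of \citet{pw}. Put independent uniform signs $\xi_x$ on the vertices of a finite graph. For each edge $e=xy$, observe $\xi_x\xi_y$ flipped independently with probability $\delta_e$. Then for any vertices $x,y$,
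\[
I(\xi_x;\xi_y\mid\text{observations})\le(\log2)\Pr[x\leftrightarrow y].
\]
Here $x\leftrightarrow y$ means that an open path joins $x$ and $y$, when the edges are open independently with probabilities $(1-2\delta_e)^2$.

\begin{lemma}[Percolation bounds]\label{lem:perc}
Suppose instead that we observe $Z_e=\sqrt{\lambda_e}\,\xi_x\xi_y+\mathcal N(0,1)$ on each edge $e=xy$, with independent noises. Let the edges be open independently with probabilities $1\wedge2\lambda_e$.

(a) For all vertices $x,y$, we have $E\big[E[\xi_x\xi_y\mid Z]^2\big]\le2\Pr[x\leftrightarrow y]$.

(b) Let $\mathcal E$ be a set of edges with $\lambda_e\le1$. Let $\mathbb P$ be the law of $Z$, and let $\mathbb P'$ be its law after setting $\lambda_e=0$ on $\mathcal E$. Then
\[
\mathrm{KL}(\mathbb P\,\|\,\mathbb P')\le\sum_{e=xy\in\mathcal E}\big(\lambda_e^2+4\lambda_e\Pr[x\leftrightarrow y]\big).
\]
\end{lemma}

\begin{proof}
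(a) The variables $|Z_e|$ are independent of each other and of the signs. Given them, $\operatorname{sign}Z_e$ is a flipped copy of the product of the signs on $e$, with $1-2\delta_e=\tanh(\sqrt{\lambda_e}|Z_e|)$. Moreover
\[
E\tanh^2(\sqrt{\lambda_e}|Z_e|)\le1\wedge\lambda_e(1+\lambda_e)\le1\wedge2\lambda_e .
\]
Applying the cited theorem conditionally and averaging gives $I(\xi_x;\xi_y\mid Z)\le\Pr[x\leftrightarrow y]$. Flipping all signs leaves the law of $Z$ unchanged, so $\xi_x$ is independent of $Z$. For $x\ne y$ it follows that $I(\xi_x;\xi_y\mid Z)\ge I(\xi_x\xi_y;Z)$. By Pinsker's inequality, the latter is at least $\frac12E[E[\xi_x\xi_y\mid Z]^2]$.

(b) Reveal first the observations outside $\mathcal E$, which have the same law under $\mathbb P$ and $\mathbb P'$. Then reveal those in $\mathcal E$ one at a time. For $e=xy$, let $\mu_e$ be the $\mathbb P$-conditional mean of $\xi_x\xi_y$ given the earlier observations. The conditional law of $Z_e$ is a mixture of $\mathcal N(\pm\sqrt{\lambda_e},1)$ with weights $(1\pm\mu_e)/2$. Its $\chi^2$-divergence from $\mathcal N(0,1)$ is
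\[
\cosh\lambda_e-1+\mu_e^2\sinh\lambda_e\le\lambda_e^2+2\lambda_e\mu_e^2 .
\]
By Jensen's inequality and (a), $E\mu_e^2\le2\Pr[x\leftrightarrow y]$. The chain rule and $\mathrm{KL}\le\chi^2$ finish the proof.
\end{proof}

\begin{lemma}[Hard pairs]\label{lem:pairs}
For every $\eta\in(0,1)$ there is $c=c(r,\ell,\eta)>0$ such that, in each of the following cases, there are two priors whose marginal laws for the data are within total variation distance $\eta$.
\begin{enumerate}
\item[(i)] Both priors are supported on $\cM_r$. The effect $\psi$ is constant under each, and the two values satisfy $(\Delta\psi)^2\ge c(1\wedge\eps_r^2)$.
\item[(ii)] The priors are supported on $\cM_r$ and $\cM_{r+1}$. The effect $\psi$ is constant under each, and $(\Delta\psi)^2\ge c(1\wedge s_r)(1\wedge s_{r+1})$.
\item[(iii)] The priors are supported on $\cM_r$ and on the laws in $\cL_r$ with $\gamma^2\ge c(1\wedge s_{2r+1})$.
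\end{enumerate}
\end{lemma}

\begin{proof}
All fold errors will be independent Gaussians, with variance $\sigma^2$ per coordinate in the historical cells and $1/m$ in the novel cell. Steps 1--4 treat $d\ge C_0\kappa$, for a large constant $C_0=C_0(r,\ell,\eta)$. In those steps, implied constants depend only on $r$ and $\ell$.

\medskip\noindent\emph{Step 1: a chain of mediators.}
Let $g=\sqrt{(1+\ell)/2}$. Fix $0<\delta\le\min(\sqrt\ell,g/2)$ such that $(1-\delta)(g-\delta)^2\ge\ell$ and $(1+\delta)(g+\delta)^2\le1$. Let $R\in\{r,r+1\}$. The prior draws the columns $u_1,\dots,u_R$ of a matrix $U$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. Each cell has independent uniform signs $w_{a,1},\dots,w_{a,R}$, and
\[
\pi_a=\sum_{i=1}^Rg_iw_{a,i}u_i+\sum_{i=1}^{R-1}b_iw_{a,i}u_{i+1},\qquad \tau_a=\chi\,b_Rw_{a,R},\qquad \pi_*\in\{u_1,0\}.
\]
Here $\chi\in\{\pm1\}$, $g_i\in\{0,g\}$ and $b_i\in[0,\delta]$. Unless stated otherwise, $\chi=1$, $g_i=g$, $b_i=\delta$ and $\pi_*=u_1$. We set $g_i=0$ only together with $b_{i-1}=0$ if $i>1$, and only together with $\pi_*=0$ if $i=1$.

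Write $\pi_a=UBw_a$, with $B$ bidiagonal. After its zero rows are deleted, $B$ has all its singular values in $[g-\delta,g+\delta]$. Consider the event $\|U^\top U-I\|\le\delta$. On it, the range of $C=UBB^\top U^\top$ is spanned by the $u_i$ with $g_i\ne0$, and the nonzero eigenvalues of $C$ lie in $[\ell,1]$. Also $\ell\|\beta\|^2+\gamma^2\le E\tau_a^2\le\ell$ and $E(x^\top\pi_a)^4\le3(x^\top Cx)^2$. So assumptions \ref{asm:sampling}--\ref{asm:scale} hold.

Since $E\|U^\top U-I\|_F^2\le R^2/d$, the event fails with probability at most $R^2/(\delta^2C_0)\le\eta/4$. We compute with the unconditioned priors and show that their marginals are within $\eta/2$. Conditioning both priors on the event then gives the lemma.

If all $g_i=g$, then $\gamma=0$, and $\beta$ solves $g\beta^\top u_i+b_i\beta^\top u_{i+1}=0$ for $i<R$ and $g\beta^\top u_R=\chi b_R$. Therefore
\begin{equation}\label{eq:psi}
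\psi=\chi(-1)^{R-1}\prod_{i=1}^R(b_i/g),
\end{equation}
whatever the value of $U$.

\medskip\noindent\emph{Step 2: reduction to a graph.}
The averages of the two folds are sufficient statistics. Split the noise in the average of $\bar S_{a,0}$ and $\bar S_{a,1}$ into $2R-1$ independent parts of equal variance. Reveal each of the $2R-1$ terms of $\pi_a$ separately, plus its own part of the noise. This can only increase total variation distances.

The resulting experiment has the form in lemma \ref{lem:perc}. Its vertices lie in layers $\mathsf u_1,\mathsf w_1,\mathsf u_2,\dots,\mathsf u_R,\mathsf w_R$, arranged in a line. Each $\mathsf u$-layer has $d$ vertices and each $\mathsf w$-layer has $K$. Consecutive layers are completely joined. There is also an anchor $o$, and the entries of $\sqrt d\,u_i$ and the $w_{a,i}$ are the signs of the corresponding vertices multiplied by $\xi_o$. The novel cell joins $o$ to all of $\mathsf u_1$, and the outcomes join $o$ to all of $\mathsf w_R$. With $A_0=8R$, the edges have the following strengths.
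\begin{itemize}
\item An edge between consecutive layers, with weight $t\in\{g_i,b_i\}$, has $2\lambda_e\le A_0t^2/(d\sigma^2)$.
\item An outcome edge has $2\lambda_e=4b_R^2/\sigma^2\le A_0b_R^2/\sigma^2$.
\item A novel-cell edge is open with probability $\mu=1\wedge4m/d$, or $\mu=0$ if $\pi_*=0$.
\end{itemize}
Let $q=A_0^2\kappa/d$, and take $C_0$ large enough that $q\le1/8$. Then edges of the first two kinds have $\lambda_e\le1$. By \eqref{eq:notation}, $\kappa q^{j-1}\asymp s_j^{-2}$ for $j\le2r+1$, and $\mu\asymp1/\omega$ when $\pi_*=u_1$.

\medskip\noindent\emph{Step 3: counting paths.}
We bound connection probabilities by expected numbers of open self-avoiding paths. Until it reaches $o$, a path follows a nearest-neighbor walk on the line of layers. For a given walk, summing over the vertices visited gives the following factors, where $t$ and $t'$ are the weights crossed.
\begin{itemize}
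\item A first step out of a $\mathsf w$-vertex contributes at most $A_0t^2/\sigma^2$.
\item A double step from a $\mathsf u$-vertex through a $\mathsf w$-layer contributes at most $qt^2t'^2$. This holds whether it ends in a $\mathsf u$-layer or, along an outcome edge, at $o$.
\item A last step from $\mathsf u_1$ to $o$ contributes $\mu$.
\end{itemize}
Consider the walks from a given layer to a given end of the line. One that is $2n$ steps longer than the direct walk crosses every weight that the direct walk crosses, and it has $n$ extra factors of $q$. There are at most $2^{2R+2n}$ such walks. All weights are at most 1 and $4q\le1/2$, so the total is at most a constant times the bound for the direct walk. Define
\[
L_i=\mu\,q^{i-1}\prod_{k<i}b_k^2\quad(1\le i\le R+1),\qquad M_i=q^{R-i}\prod_{k\ge i}b_k^2\quad(1\le i\le R).
\]
The expected number of open paths to $o$ from a given vertex is then
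\begin{equation}\label{eq:paths}
\lesssim L_i+qM_i\ \text{ for a vertex in }\mathsf u_i,\qquad\quad \lesssim(L_i+M_i)/\sigma^2\ \text{ for a vertex in }\mathsf w_i .
\end{equation}
The $L$ terms count paths that end with a novel-cell edge, and the $M$ terms those that end with an outcome edge. Note that $L_{i+1}=qb_i^2L_i$, that $M_i=qb_i^2M_{i+1}$ for $i<R$, and that $L_iM_i$ does not depend on $i$.

Now fix a $\mathsf w$-vertex $x$ and a $\mathsf u$-vertex $y$. Prescribing the endpoint removes a factor $d$ from the count. So the open paths from $x$ to $y$ that avoid $o$ have expected number at most $A_0(d\sigma^2)^{-1}\sum_{n\ge0}2^{2n+1}q^n\lesssim1/(d\sigma^2)$. A path through $o$ splits into two edge-disjoint paths, so these are bounded by the product of the two counts in \eqref{eq:paths}.

Setting a weight to zero deletes the signal on all edges that carry it. Call their total contribution to the bound in lemma \ref{lem:perc}(b) the \emph{cost} of that weight. We claim that
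\begin{equation}\label{eq:cost}
\operatorname{cost}(g_i)\lesssim q+\kappa(L_i+M_i)^2,\qquad
\operatorname{cost}(b_i)\lesssim q+\kappa\big(L_{i+1}^2/q+L_iM_i+M_i^2\big).
\end{equation}
Between two layers there are $Kd$ edges. The terms $\lambda_e^2$ and the paths avoiding $o$ contribute $\lesssim Kd/(d\sigma^2)^2\le q$. For $g_i$, the paths through $o$ contribute $\lesssim\kappa(L_i+M_i)(L_i+qM_i)$. For $b_i$ with $i<R$, they contribute at most a constant times
\[
\kappa b_i^2(L_i+M_i)(L_{i+1}+qM_{i+1})=\kappa(L_i+M_i)(b_i^2L_{i+1}+M_i)\le\kappa\big(L_{i+1}^2/q+2L_iM_i+M_i^2\big).
\]
Finally, the $K$ edges carrying $b_R$ cost $\lesssim\kappa b_R^4+\kappa b_R^2(L_R+M_R)$, and $M_R=b_R^2$. This proves \eqref{eq:cost}.

\medskip\noindent\emph{Step 4: the three pairs.}
Let $c_0\in(0,\delta^2]$ be a small constant.

For (i), take $R=r$ and $b_r^2=c_0(1\wedge\eps_r^2)$, and compare $\chi=1$ with $\chi=-1$. By \eqref{eq:psi}, $(\Delta\psi)^2\asymp b_r^2$. To represent a uniform $\chi$, attach the outcome edges to a second anchor $o'$ in place of $o$, and let $\chi=\xi_o\xi_{o'}$. A path from $o'$ to $o$ takes one outcome edge and ends with a novel-cell edge. By step 3,
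\[
\Pr[o\leftrightarrow o']\lesssim K\,\frac{b_r^2}{\sigma^2}\,\frac{L_r}{\sigma^2}\le b_r^2\,\mu\,\kappa q^{r-1}\asymp\frac{b_r^2}{\eps_r^2}\le c_0 .
\]
The total variation distance between the two laws of $Z$ is $E|E[\chi\mid Z]|$. By lemma \ref{lem:perc}(a), it is $\lesssim\sqrt{c_0}$.

For (ii), we hide one mediator in the middle of the chain. Take $R=r+1$ and $h=\lceil r/2\rceil+1$. Then $2\le h\le R$ and $\{2h-2,\,2r+3-2h\}=\{r,r+1\}$. Let
\[
b_{h-1}^2=c_0(1\wedge s_{2h-2}),\qquad b_h^2=c_0(1\wedge s_{2r+3-2h}).
\]
This prior is supported on $\cM_{r+1}$, and \eqref{eq:psi} gives $\psi^2\asymp c_0^2(1\wedge s_r)(1\wedge s_{r+1})$. For the other prior, set $b_{h-1}=g_h=b_h=0$. Deleting row and column $h$ of $B$ then leaves an invertible $r\times r$ matrix, so the law is in $\cM_r$. The equations for $\beta$ give $\beta^\top u_{h-1}=\dots=\beta^\top u_1=0$, so $\psi=0$. We apply \eqref{eq:cost}, using $L_{h+1}\le L_h$, $M_{h-1}\le M_h$ and $L_{h-1}M_{h-1}=L_hM_h$. The divergence is at most a constant times
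\[
q+\kappa L_h^2/q+\kappa M_h^2\le q+\kappa q^{2h-3}b_{h-1}^4+\kappa q^{2r+2-2h}b_h^4\lesssim q+c_0^2 .
\]

For (iii), take $R=r+1$, $g_1=0$, $\pi_*=0$ and $b_1^2=c_0(1\wedge s_{2r+1})$. The rank is $r$. The kernel of $B$ is spanned by the vector $\nu$ with $\nu_1=1$ and $\nu_{i+1}=-b_i\nu_i/g$, and $1\le\|\nu\|^2\le2$. The leakage is the squared distance from $(0,\dots,0,\delta)$ to the row space of $B$, so
\[
\gamma^2=\delta^2\nu_R^2/\|\nu\|^2\asymp b_1^2 .
\]
Setting $b_1=0$ gives a prior on $\cM_r$. All $L_i$ vanish because $\mu=0$. By \eqref{eq:cost}, the divergence is $\lesssim q+\kappa q^{2r}b_1^4\lesssim q+c_0^2$.

In all three cases, taking $C_0$ large and $c_0$ small makes the total variation distance at most $\eta/2$. In (ii) and (iii) this uses Pinsker's inequality.

\medskip\noindent\emph{Step 5: the case $d<C_0\kappa$.}
Now $s_j^2\asymp1/\kappa$ and $\eps_r^2\asymp1/\kappa+1/m$, with constants that may depend on $C_0$. Let $u$ be the first coordinate vector, and let $w_a$ be uniform signs.

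First take $\pi_a=w_au$, $\pi_*=u$ and $\tau_a=\pm bw_a$, so that $\psi=\pm b$. The graph consists of $K$ paths of length two between two anchors. They are connected with probability at most $K(4/\sigma^2)(4b^2/\sigma^2)=16\kappa b^2$. By lemma \ref{lem:perc}(a), we may take $b^2=c_0/\kappa$. This gives (ii).

Next take $\pi_a=w_au$, $\tau_a=w_a$ and $\pi_*=\pm bu$, so that again $\psi=\pm b$. The divergence is $4mb^2$, so we may take $b^2=c_0(1\wedge1/m)$. Whichever of these two pairs has the larger $b$ gives (i).

For (iii), take $\pi_a=\pi_*=0$ and compare $\tau_a=bw_a$ with $\tau_a=0$. The divergence is at most $K(\cosh(2b^2/\sigma^2)-1)\lesssim\kappa b^4$. So we may take $\gamma^2=b^2=c_0/\sqrt\kappa$.
\end{proof}

\begin{proof}[Proof of the lower bounds in theorems \ref{thm:est}--\ref{thm:test}]
Apply lemma \ref{lem:pairs} with $\eta=1/2-\alpha$.

Under one of the two priors in (i), any estimator errs by at least $|\Delta\psi|/2$ with probability at least $(1-\eta)/2$. This proves the lower bound in theorem \ref{thm:est}. For this purpose we may take $\alpha=1/4$, so its constant depends only on $r$ and $\ell$.

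For theorem \ref{thm:ci}(c) we follow the argument of \citet{low}. Under the prior on $\cM_r$ in (ii), an interval with coverage $1-\alpha$ on $\cM_{r+1}$ contains both values of $\psi$ with probability at least $1-2\alpha-\eta>0$. Its expected length is therefore $\gtrsim|\Delta\psi|$. When $m\ge D$ we have $s_j\asymp\eps_j$, which gives the claim.

A test with the level and power in theorem \ref{thm:test}(b) would force the two marginals in (iii) to be at distance at least $1-2\alpha>\eta$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of corollary \ref{cor:index}]
Neither supremum in the corollary depends on $m$. Take $m=\rho^r$, so that $\eps_r\ge1$. The estimator $\widetilde\beta^\top\bar S_{*,0}$ has mean squared error at most
\[
E(\widetilde\beta^\top\pi_*-\psi)^2+E\|\widetilde\beta\|^2/\rho^r .
\]
By the lower bound in theorem \ref{thm:est}, the supremum of this sum over $\cM_r$ is at least $2c$ for some $c=c(r,\ell)>0$. The claim follows.
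\end{proof}

\end{document}
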